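# Rare Tokens Set the Class Transition of Diffusion Models on Hierarchical Data

Claude

*Autonomous unpublished manuscript*

**Significance.** When a datum is noised and then denoised, its class can change abruptly while its small parts survive. The existing explanation uses a mean-field approximation on a random hierarchical grammar. We analyze the same model without approximation. The transition is sharp, but it is triggered by a few heavily corrupted tokens. For large alphabets it comes earlier than mean-field theory predicts.

**Abstract.** Sclocchi, Favero and Wyart predicted a phase transition for the class under Gaussian diffusion of the Random Hierarchy Model, with alphabet size $v$, branching factor $s$ and rule density $f$. We prove that, with at least $s^2$ rules per symbol, almost every grammar has a critical signal-to-noise ratio $\lambda_c$ at which the probability of keeping the class jumps from $1/v$ to $1$. For $sf<1$ we show that $\lambda_c=2(1+\theta)\log v+O(\log\log v)$, where $\theta=\log s/\log(1/f)$. The mean-field value is asymptotic to $2\log v$. We also determine the height in the hierarchy up to which features survive. For $1/s<f<1$, where mean-field theory rules out class recovery, we prove for large $v$ that $\lambda_c$ is finite but exponentially large. Finally, for $sf<1$ and any symmetric noise, one fractional moment of the rank of a token locates the transition up to logarithmic factors.

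---

A forward-backward experiment adds noise to a datum and then runs the reverse diffusion. The features that are unchanged show which parts of the datum the noise has spared. Sclocchi, Favero and Wyart [1] studied this experiment on the Random Hierarchy Model (RHM) [2]. Their main theoretical result is that, when $sf<1$, the class is lost at a sharp noise level while low-level features persist. When $sf>1$, they find that any noise destroys the class.

Their derivation makes two approximations. It replaces the Gaussian observations by an "$\epsilon$-process", in which every leaf has the same confidence in its true symbol. It also averages the messages of belief propagation (BP) over the rules. We remove both approximations and find that: *(i)* the transition is sharp for almost every fixed grammar; *(ii)* its location is set by rare leaves whose true symbol is less likely than many rivals, and the $\epsilon$-process has no such leaves; *(iii)* for $sf>1$, rare levels of the grammar correct errors and create a very narrow recovery phase.

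### Our contributions

Theorem 1 establishes the transition at finite alphabet size. Theorem 2 locates it for large alphabets, with the exact leading constant when $sf<1$. Theorem 3 gives the phase boundary in the plane of noise level and feature height. Theorem 4 gives a criterion valid for every symmetric noise.

**Organization of the paper.** Section 1 defines the model, and Section 2 writes optimal denoising as a recursion. Section 3 states and interprets the theorems. Complete proofs are in the SI Appendix.

### Related work

**Forward-backward diffusion on the RHM.** The closest work is [1]. Its sequel [3] derives a diverging correlation length in the same mean-field theory and observes the transition numerically for masking. Kang et al. [4] estimate ergodicity thresholds for repeated experiments. Following [5], they use the fact that a change of one token survives $\ell$ levels with probability about $f^\ell$, which is also the mechanism behind our Lemma 3. Ren et al. [6] prove learning guarantees for the RHM. We know of no earlier proof of the class transition under Gaussian diffusion.

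**Critical windows and tree reconstruction.** Li and Chen [7] bound critical windows for mixtures of strongly log-concave laws. Reconstruction from noisy leaves is studied in [8], and for growing Potts alphabets in [9]. Exact thresholds on binary hypertrees appear in [10]. These broadcast models use one fixed channel, whereas the RHM draws a new random code at each level. Noise thresholds of tree-like quantum codes are studied in [11].

**Coding theory and disordered systems.** We use Gallager's random-coding argument [12], Arıkan's comparison with guessing moments [13], Sibson's information of order two [14], and the auxiliary variable of slice sampling [15]. The squaring argument in SI Appendix 5 resembles the analysis of polar codes [16]. For large $v$, the mean-field map of [1] is, in the reciprocal variable, the hierarchical pinning map of Derrida, Hakim and Vannimenus [17]. The role of fractional moments and rare sites in that model [18, 19] suggested the exponent $\theta$.

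## 1. Diffusion on hierarchical data

**The grammar.** Fix integers $s,v\ge2$ and $2\le m\le v^{s-1}$, and set $f=m/v^{s-1}$. A *rule set* is an injection $g:[v]\times[m]\to[v]^s$. The tuples $g(y,1),\dots,g(y,m)$ are the *rules of* $y$. Let $g_1,g_2,\dots$ be independent uniform rule sets.

In the model of depth $L$, the root is at level $L$ and carries a uniform symbol, the class. Each node at level $\ell\ge1$ independently picks a uniform rule of its symbol in $g_\ell$ and writes it on its $s$ children. Level $0$ is the datum. We write $\mathbb P,\mathbb E$ for the randomness of the rules, and $\Pr,\langle\cdot\rangle$ for that of the symbols and the noise.

**The experiment.** A leaf with symbol $a$ is encoded as the basis vector $e_a\in\mathbb R^v$ and diffused to $\sqrt{\bar\alpha_t}\,e_a+\sqrt{1-\bar\alpha_t}\,\xi$, with $\xi$ standard Gaussian. After rescaling, we observe
$$o=\sqrt\lambda\,e_a+\xi,\qquad \lambda=\frac{\bar\alpha_t}{1-\bar\alpha_t}.\tag{1}$$
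The schedule $\bar\alpha_t=e^{-2t}$ gives $t=\frac12\log(1+1/\lambda)$.

The exact backward process draws a new datum from the posterior. Let $P_{\ell,L}$ be the probability that a given node at level $\ell$ has the same symbol in both data, and put $P_L=P_{L,L}$. These quantities depend on the rules. The class is **kept** if $P_L\to1$ as $L\to\infty$, and **lost** if $P_L\to1/v$.

## 2. Optimal denoising as a recursion on channels

A channel $W$ is a family of probability densities $(W_a)_{a\in[v]}$. For a tuple $x$, put $W_x=\bigotimes_iW_{x_i}$. Let $W^{(\ell)}$ be the channel from a symbol at level $\ell$ to the noisy leaves below it. The upward pass of BP reads
$$W^{(\ell)}=T_{g_\ell}W^{(\ell-1)},\qquad (T_gW)_y=\frac1m\sum_{j=1}^mW_{g(y,j)}.\tag{2}$$

The mean-field theory of [1] replaces Eq. 2 by a scalar map, whose slope at zero noise is $s\kappa$, where
$$\kappa=\frac{m(v-1)}{v^s-1}<f.$$
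For $sf<1$ and large $v$, it places the transition where the mean posterior weight of the true symbol at an isolated leaf crosses a constant in $(0,1)$. For Eq. 1 this happens at $\lambda\sim2\log v$, the classical threshold for decoding $v$ orthogonal signals. We study Eq. 2 itself.

## 3. Theory of the transition beyond mean field

**Existence.** The first result needs no limit in $v$. It covers the parameters $(v,m,s)=(32,8,2)$ and $(16,4,2)$ simulated in [1].

**Theorem 1.** *Let $m\ge s^2$. For almost every sequence of rules there is $\lambda_c\in(0,\infty]$ such that the class is kept for all $\lambda>\lambda_c$ and lost for all $\lambda<\lambda_c$. If $s\kappa<1$, then $\lambda_c<\infty$ almost surely.*

**Location.** In the remaining theorems $s$ is fixed, $v\to\infty$, and $f\to f_0\in(0,1)$. "With high probability" refers to the rules, and constants may depend on $s$ and $f_0$. Set
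$$\theta=\frac{\log s}{\log(1/f)}.$$

**Theorem 2.** *(a) If $sf_0<1$, then with high probability*
$$\bigl|\lambda_c-2(1+\theta)\log v\bigr|\le\frac4\theta\log\log v.$$
*(b) If $sf_0>1$, then $\lambda_c<\infty$ almost surely for all large $v$. There are constants $c,C>0$ such that, with high probability,*
$$c\,v^{s-1}\le\log\lambda_c\le C\,v^s\log^2v.$$

In case (a) the critical time is $t_c\sim1/(4(1+\theta)\log v)$, smaller than the mean-field value by the factor $1+\theta$. In case (b), recovery is possible, contrary to the mean-field prediction, but only at exponentially small times.

The exponent $\theta$ has a simple interpretation. Suppose that a leaf has $r$ rivals at least as likely as its true symbol. Each level of the grammar retains a fraction $f$ of them, so eliminating them takes $k=\log r/\log(1/f)$ levels. These levels span $s^k=r^\theta$ leaves. Once such leaves have density much larger than $r^{-\theta}$, the ambiguous regions cover the tree.

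**Reconstruction at each height.** For $sf_0<1$, evaluate $\theta$ at $f_0$ and define
$$\gamma_*=\frac\theta{1+\theta},\qquad 
\mu_c(\gamma)=\begin{cases}\bigl(\sqrt{1-\gamma}+\sqrt{\theta\gamma}\bigr)^2,&0\le\gamma\le\gamma_*,\\ 1+\theta,&\gamma_*\le\gamma\le\infty.\end{cases}$$
This function increases continuously from $1$ to $1+\theta$ on $[0,\gamma_*]$.

**Theorem 3.** *Let $sf_0<1$. Suppose that $\lambda/(2\log v)\to\mu\in(0,\infty)$ and $\ell\log(1/f)/\log v\to\gamma\in(0,\infty]$. For any depths $L\ge\ell$ and any choice of node, $P_{\ell,L}$ converges in probability to $1$ if $\mu>\mu_c(\gamma)$, and to $0$ if $\mu<\mu_c(\gamma)$.*

Thus, for $1<\mu<1+\theta$, the new datum belongs to a different class but reuses almost all the original features below an explicit height. As $\mu$ crosses $1+\theta$, the rescaled height of the surviving features jumps from $\gamma_*$ to infinity.

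**Other noises.** Call a leaf channel *symmetric* if each permutation $\sigma$ of $[v]$ has a measure-preserving action on outputs with $W_{\sigma a}(\sigma o)=W_a(o)$. The *rank* of the true symbol $a$ is
$$R=\#\{b:W_b(o)\ge W_a(o)\}.$$

**Theorem 4.** *Let $sf_0<1$. For each $v$ take a symmetric leaf channel, and put $G=\langle(R-1)^\theta\rangle$. With high probability, the class is kept if $G\le(\log v)^{-2-1/\theta}$, and lost if $G\ge(\log v)^2$.*

For example, masking or uniformly resampling each token with probability $\epsilon$ gives $G\sim\epsilon v^\theta$. The critical $\epsilon$ is then $v^{-\theta}$ up to logarithmic factors.

## 4. Conclusions

The sharp loss of the class and the persistence of low-level features predicted in [1] both hold for exact Gaussian denoising of a fixed random grammar. The critical noise, however, depends on the tail of the corruption of a token. Theorem 2 is asymptotic and does not conflict with the simulations at $v=32$, where its error term is large. Our results concern actual noise channels and make no claim about the $\epsilon$-process.

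We have not determined the second-order term in Theorem 2(a), the exact order of $\log\lambda_c$ in Theorem 2(b), or the location of the transition when $sf_0=1$.

# SI Appendix

## 1. One level of message passing

For a channel $W$ with uniform input, let $\pi$ be the posterior. For $0<\rho\le1$ and $\beta=1/(1+\rho)$, define
$$\Phi_\rho=\frac1v\sum_a\int W_a^\beta\Bigl(\sum_{b\ne a}W_b^\beta\Bigr)^\rho,\qquad 
\Gamma=\langle\|\pi\|_2\rangle=\frac1v\int\Bigl(\sum_aW_a^2\Bigr)^{1/2},\qquad D=\Gamma-v^{-1/2}.$$
The *overlap* of $a\ne b$ is $\int\min(W_a,W_b)$. Write $W\preceq W'$ if $W$ can be simulated from the output of $W'$. We use four elementary facts.

- If $W\preceq W'$, then by convexity $\Gamma$ and $\langle\|\pi\|_2^2\rangle$ are no larger for $W$ than for $W'$, and the overlaps are no smaller.
- For $W^{(L)}$ we have $P_L=\langle\|\pi\|_2^2\rangle$, so $0\le P_L-1/v\le2D$.
- If the optimal guess of a node succeeds with probability $A$, then $A^2\le P_{\ell,L}\le A$.
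- The maximum-likelihood error is at most $v$ times the largest overlap. It is also at most $\Phi_\rho$. Indeed, $\Phi_\rho=\langle(\sum_{b\ne a}(W_b/W_a)^\beta)^\rho\rangle$ with $a$ the true symbol, and an error forces the inner sum to be at least $1$.

**Lemma 1.** *Let $\omega=(v^s-m)/(v^s-1)<1$. For every channel $W$ and a uniform rule set $g$,*
$$\mathbb E\,\Phi_\rho(T_gW)\le\kappa^\rho\bigl[(1+\Phi_\rho(W))^s-1\bigr],\qquad 
\mathbb E\,D(T_gW)\le s\sqrt{\omega/f}\;\Gamma(W)^{s-1}D(W).$$

*Proof.* Subadditivity of $t^\beta$ and the identity $\beta(1+\rho)=1$ give
$$\Phi_\rho(T_gW)\le\frac1{mv}\sum_{y,j}\int W_{g(y,j)}^\beta\Bigl(\sum_{y'\ne y,\,j'}W_{g(y',j')}^\beta\Bigr)^\rho.$$
The tuple $x=g(y,j)$ is uniform. Given $x$, any other tuple is a rule of some $y'\neq y$ with probability $\kappa$. By Jensen's inequality, the expectation is at most
$$\kappa^\rho v^{-s}\sum_x\int W_x^\beta\Bigl(\sum_{x'\ne x}W_{x'}^\beta\Bigr)^\rho.$$
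Split the inner sum according to the nonempty set $I$ of positions where $x'$ differs from $x$, and use subadditivity of $t^\rho$. The term for $I$ factorizes and contributes $\kappa^\rho\Phi_\rho(W)^{|I|}$. Summing over $I$ proves the first bound.

For the second, fix an output. Let $A$ and $B^2$ be the mean and mean square of $W_x$ over $x\in[v]^s$. Put $t=\sqrt{\omega/m}$. Since $(T_gW)_y$ is the mean of $m$ samples without replacement,
$$\mathbb E\,(T_gW)_y^2=A^2+t^2(B^2-A^2)\le\bigl(A+t(B-A)\bigr)^2.$$
The inequality holds because the difference is $2t(1-t)A(B-A)\ge0$. We have $\int A=1$ and $\int B=(\sqrt v\,\Gamma)^s$. Jensen's inequality and $mv=fv^s$ therefore give
$$\mathbb E\,D(T_gW)\le\sqrt{\omega/f}\,(\Gamma^s-v^{-s/2}).$$
Finally, $\Gamma^s-v^{-s/2}\le s\Gamma^{s-1}D$. ∎

All nodes of a level share their rules, so these nonlinear bounds cannot simply be iterated in expectation. We iterate them up to a stopping time.

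**Lemma 2.** *Let $X_\ell\ge0$ be adapted to $(\mathcal F_\ell)$, with $\mathbb E[X_{\ell+1}\mid\mathcal F_\ell]\le qX_\ell$ whenever $X_\ell\le\delta$. Let $\tau$ be the first $\ell$ with $X_\ell>\delta$. Then*
$$\mathbb P(\tau\le\ell)\le\max(1,q)^\ell\,\mathbb EX_0/\delta,\qquad \mathbb E[X_\ell\mathbf 1_{\tau>\ell}]\le q^\ell\,\mathbb EX_0.$$
*If $q<1$, then $X_\ell\to0$ with probability at least $1-\mathbb EX_0/\delta$.*

*Proof.* Both $X_{\ell\wedge\tau}/\max(1,q)^\ell$ and $X_\ell\mathbf 1_{\tau>\ell}/q^\ell$ are supermartingales, which gives the two bounds. For $q<1$ the second bound is summable, so $X_\ell\to0$ almost surely on $\{\tau=\infty\}$. ∎

Take $\mathcal F_\ell=\sigma(g_1,\dots,g_\ell)$. By Lemma 1, Lemma 2 applies from any starting level to $\Phi_\rho(W^{(\ell)})$ and $D(W^{(\ell)})$, with respective constants
$$q_\Phi=s\kappa^\rho(1+\delta)^{s-1},\qquad q_D=s\sqrt{\omega/f}\,(v^{-1/2}+\delta)^{s-1}.$$

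## 2. The effect of one ambiguous leaf

**Lemma 3.** *For a symmetric leaf channel, $f<1$, real $0<r\le v$ and integer $k\ge0$,*
$$\mathbb E\,\Gamma(W^{(k)})\le\exp\bigl(-s^k\Pr(R\ge r)\bigr)+\frac{\sqrt2}{(1-f)\sqrt{rf^k}}.$$

*Proof.* We may assume that the last term is at most $1$.

At a leaf with symbol $a$ and output $o$, also reveal a uniform $U\in[0,W_a(o)]$. Put $S=\{b:W_b(o)\ge U\}$, so that $|S|\ge R$. Given $a$, the pair $(o,U)$ has density $\mathbf 1\{a\in S\}$. Call the leaf *ambiguous* if $|S|\ge r$. By symmetry, the leaves are ambiguous independently of each other and of all symbols, with probability $p\ge\Pr(R\ge r)$. Conditionally on ambiguity, the leaf channel is $V_a=p^{-1}\mathbf 1\{a\in S,\ |S|\ge r\}$.

If no leaf is ambiguous, reveal the root. This case contributes at most $e^{-ps^k}$ to $\Gamma$. Otherwise, reveal the position of the first ambiguous leaf, its pair $(o,U)$, and the sibling tuples $z_1,\dots,z_k\in[v]^{s-1}$ along its path to the root. All other observations can be simulated from these. It therefore suffices to bound $\mathbb E\Gamma$ for the channel $V^{\rm path}$ obtained from any fixed path.

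Fix $(o,U,z_1,\dots,z_k)$. The likelihood vectors along the path satisfy
$$h_0(a)=V_a(o,U),\qquad h_\ell(y)=\frac1m\sum_a h_{\ell-1}(a)\,\mathbf 1\{(a,z_\ell)\text{ is a rule of }y\text{ in }g_\ell\},$$
where $a$ is inserted at the position of the path. For $h_0\neq0$, set
$$Q_\ell=(m/f)^{2\ell}\,\frac{\mathbb E\|h_\ell\|_2^2}{\|h_0\|_1^2},\qquad M_\ell=(m/f)^{2\ell}\,\frac{\mathbb E\|h_\ell\|_1^2}{\|h_0\|_1^2}.$$
A given tuple is a rule with probability $f$. Two distinct tuples are both rules with probability at most $f^2$, and rules of the same symbol with probability at most $f^2/v$. Since $g_{\ell+1}$ is independent of $h_\ell$,
$$Q_{\ell+1}\le Q_\ell/f+M_\ell/v,\qquad M_{\ell+1}\le Q_\ell/f+M_\ell,\qquad Q_0\le1/r,\quad M_0=1.$$
Suppose that $\ell\le k$ and $M_j\le2$ for all $j<\ell$. Using $r\le v$, we get for all $j\le\ell$
$$f^jQ_j\le\frac1r+\frac{2f}{v(1-f)}\le\frac2{(1-f)r}.$$
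Hence
$$M_\ell\le1+\sum_{j<\ell}\frac{Q_j}f\le1+\frac{2f^{-\ell}}{(1-f)^2r}\le2.$$
By induction, the bound on $Q_k$ holds.

There are $(m/f)^k$ choices of $(z_1,\dots,z_k)$, and $\frac1v\int\|h_0\|_1=1$. Jensen's inequality now gives
$$\mathbb E\,\Gamma(V^{\rm path})=\frac1v\sum_{z_1,\dots,z_k}\int\mathbb E\|h_k\|_2\le\Bigl(\frac2{(1-f)rf^k}\Bigr)^{1/2}.\qquad∎$$

## 3. Existence of the transition: proof of Theorem 1

Since $m\ge s^2$, we have $s\sqrt{\omega/m}<1$. We can therefore fix $\delta>0$ with $q_D<1$. By Lemma 2, once $D\le\delta/2$ the class is lost with conditional probability at least $1/2$.

**Rules that amplify any confusion.** Identify $[v]$ with $\mathbb Z_v$. For $a\ne b$, choose distinct $z_1,\dots,z_m\in\mathbb Z_v^{s-1}$ with $z_1=(a,0,\dots,0)$ and $z_2=(b,0,\dots,0)$. Define the rule set
$$g^{ab}(y,j)=(y+c_j,z_j),\qquad c_1=1,\quad c_j=0\ \text{ for }j\ge2.$$
For a random integer $K\ge0$, let $\Sigma_K$ be the channel $y\mapsto(K,\ y+\mathrm{Bin}(K,\frac12)\bmod v)$.

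Suppose that $W\preceq\Sigma_K$ and that $a,b$ have overlap at least $\varepsilon$ in $W$. Then $W_{z_1}$ and $W_{z_2}$ dominate a common measure $\nu$ of mass $\varepsilon$. Thus
$$(T_{g^{ab}}W)_y=\frac1m(W_y+W_{y+1})\otimes\nu+\frac1m\sum_jW_{y+c_j}\otimes\nu_j,$$
where the $\nu_j$ are nonnegative measures that do not depend on $y$. The first term adds a hidden fair coin to $y$. The other terms add shifts that a simulator can generate itself. Hence $T_{g^{ab}}W\preceq\Sigma_{K'}$, where $K'$ is $K$ plus an independent Bernoulli$(2\varepsilon/m)$ variable.

Every channel satisfies $W\preceq\Sigma_0$. Apply $g^{ab}$ once and then $g^{01}$ repeatedly. After the first step $\Pr(K\ge1)\ge2\varepsilon/m$, so from then on $0$ and $1$ have overlap at least $\varepsilon/m$. Each further step therefore adds an independent Bernoulli$(2\varepsilon/m^2)$ variable to $K$. As $K\to\infty$, the law of $\mathrm{Bin}(K,\frac12)\bmod v$ becomes uniform. Thus $D\le\delta/2$ after a number of steps that depends on $\varepsilon$ but not on $W$.

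**A dichotomy.** Fix $\lambda$, and let $E$ be the event that the class is lost. Every prescribed finite sequence of rule sets has positive probability. So there is $\eta(\varepsilon)>0$ such that $\mathbb P(E\mid\mathcal F_\ell)\ge\eta(\varepsilon)$ whenever some overlap of $W^{(\ell)}$ is at least $\varepsilon$. By Lévy's zero-one law, $\mathbb P(E\mid\mathcal F_\ell)\to0$ almost surely outside $E$. There all overlaps tend to zero, and the class is kept.

**The threshold.** Almost surely the dichotomy holds for all rational $\lambda$. Since $P_L$ is nondecreasing in $\lambda$, the threshold $\lambda_c$ exists. As $\lambda\to0$ we have $D(W^{(0)})\to0$, so Lemma 2 gives $\lambda_c>0$ almost surely.

If $s\kappa<1$, take $\rho=1$ and a new $\delta$ with $q_\Phi<1$. Since $\Phi_1(W^{(0)})=(v-1)e^{-\lambda/4}\to0$ as $\lambda\to\infty$, Lemma 2 gives $\lambda_c<\infty$ almost surely. ∎

## 4. Sparse rules

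Throughout this section $sf_0<1$, so $\theta$ stays bounded away from $0$ and $1$.

### A. Two criteria

**(K)** *Let $\rho=\theta+1/\log v$. If $\Phi_\rho(W^{(0)})=o(1/\log v)$, the class is kept with high probability.*

Indeed, $s\kappa^\rho\le f^{1/\log v}$. Thus $q_\Phi<1$ for $\delta=c/\log v$ with $c$ small, and Lemma 2 applies.

**(L)** *If $W^{(0)}$ is symmetric and $\Lambda=r^\theta\Pr(R\ge r)\to\infty$ for some $r\le v$, the class is lost with high probability.*

Let $k$ be the largest integer with $rf^k\ge\Lambda^{1/(2\theta)}$. It is nonnegative because $r\ge\Lambda^{1/\theta}$. Maximality and $s=f^{-\theta}$ give $s^k\Pr(R\ge r)\ge\sqrt\Lambda/s$. Lemma 3 yields $\mathbb E\Gamma(W^{(k)})\to0$. Now apply Lemma 2 to $D$ from level $k$, with a constant $\delta$ small enough that $q_D<1$.

### B. Proof of Theorem 2(a)

In Eq. 1 we have $W_b/W_a=\exp(\sqrt\lambda(\xi_b-\xi_a)-\lambda)$. Apply Jensen's inequality conditionally on $\xi_a$, and then integrate over $\xi_a$. This gives
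$$\Phi_\rho(W^{(0)})\le v^\rho\exp\Bigl(-\frac{\rho}{1+\rho}\frac\lambda2\Bigr).\tag{3}$$

Let $\Psi$ be the upper tail of the standard Gaussian, so that $\Psi(z)\asymp e^{-z^2/2}/(1+z)$ for $z\ge0$. The true coordinate lies below $z$ with probability $\Psi(\sqrt\lambda-z)$. Independently, the number of other coordinates above $z$ is binomial with mean $r_z=(v-1)\Psi(z)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence
$$\Pr(R\ge r_z)\ge\tfrac12\Psi(\sqrt\lambda-z).\tag{4}$$

Put $\lambda_\pm=2(1+\theta)\log v\pm\frac4\theta\log\log v$. At $\lambda_+$, Eq. 3 with $\rho=\theta+1/\log v$ gives $\Phi_\rho\le e(\log v)^{-2/(1+\theta)}$, so (K) applies.

At $\lambda_-$, take $z=\sqrt\lambda/(1+\theta)$. Eq. 4 gives
$$\Lambda\ge c\,v^\theta\lambda^{-(1+\theta)/2}e^{-\frac\theta{1+\theta}\frac\lambda2}\ge c'(\log v)^{\frac2{1+\theta}-\frac{1+\theta}2}\to\infty,$$
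so (L) applies. ∎

### C. Proof of Theorem 3

After averaging over the rules above level $\ell$, the symbol of each node at level $\ell$ is uniform and independent of $g_1,\dots,g_\ell$.

**Above the boundary.** Let $\mu>\mu_c(\gamma)$. We can decode the node from its own subtree, so it suffices to show that $\Phi_\rho(W^{(\ell)})\le\delta=1/\log v$ with high probability for some $\rho$.

If $\gamma\ge\gamma_*$, fix $\rho\in(\theta,\min(1,\mu-1))$. Then $q_\Phi<1$, the bound in Eq. 3 is a negative power of $v$, and Lemma 2 applies.

If $\gamma<\gamma_*$, take $\rho=\sqrt{\theta\gamma/(1-\gamma)}<\theta$, so that $\mu_c(\gamma)=(1+\rho)^2(1-\gamma)$. Lemma 2 and Eq. 3 bound the failure probability by
$$v^{\gamma(\theta-\rho)+\rho-\frac{\mu\rho}{1+\rho}+o(1)}=v^{-\frac\rho{1+\rho}(\mu-\mu_c(\gamma))+o(1)}\to0.$$

**Below the boundary.** Let $\mu<\mu_c(\gamma)$. By monotonicity in $\lambda$ we may assume $\mu>1$. By continuity there are $0<\gamma_1<\gamma_2<\min(\gamma,\gamma_*)$ with
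$$(\sqrt\mu-\sqrt{1-\gamma_2})^2<\theta\gamma_1.$$
Take $z=\sqrt{2(1-\gamma_2)\log v}$ and $k=\lfloor\gamma_1\log v/\log(1/f)\rfloor$. Then $r_zf^k=v^{\gamma_2-\gamma_1+o(1)}$. By Eq. 4, $s^k\Pr(R\ge r_z)$ also grows at least as a power of $v$. Lemma 3 gives $\mathbb E\Gamma(W^{(k)})\le v^{-2\eta}$ for some $\eta\in(0,1/2)$.

Apply Lemma 2 from level $k$ with $\delta=v^{-\eta}$, so that $q_D=O(v^{-\eta})$. Since $\ell-k\to\infty$,
$$\mathbb P\bigl(D(W^{(\ell)})>v^{-2}\bigr)\le v^{-\eta}+v^2q_D^{\ell-k}\to0.$$
This settles the case $L=\ell$.

For $L>\ell$, reveal the symbol of the parent. Observations outside the parent's subtree are then irrelevant. Let $\bar W$ be the average of the $W_a^{(\ell)}$. By Cauchy–Schwarz,
$$\frac1v\sum_a\|W_a^{(\ell)}-\bar W\|_1=\Bigl\langle\sum_a|\pi_a-1/v|\Bigr\rangle\le\sqrt{2vD(W^{(\ell)})}.$$
So we may replace the observations below the $s$ children by independent samples of $\bar W$, at an expected cost $o(1)$ in total variation.

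Only the parent's symbol is now informative. The optimal guess from it succeeds with probability at most the square root of the probability that two independently chosen rules of the parent agree at the given position. The mean of this square root is at most $\sqrt{1/m+1/v}\to0$. ∎

### D. Proof of Theorem 4

Integrating the tail of $R$ gives
$$G\le1+(\log v)\sup_{r\le v}r^\theta\Pr(R\ge r).$$
Hence $G\ge(\log v)^2$ implies the hypothesis of (L).

For the other direction, let $\rho=\theta+1/\log v$. Sort the posterior as $\pi_1\ge\pi_2\ge\cdots$ and put $Y=\sum_{i\ge2}\pi_i^\beta$. Hölder's inequality, as in [13], gives
$$Y^{1+\rho}\le(1+\log v)^\rho\sum_i\pi_i(i-1)^\rho.$$
The sorted index of the true symbol is at most $R$, and $(R-1)^\rho\le e(R-1)^\theta$. Thus $\langle Y^{1+\rho}\rangle\le G'$, where $G'=e(1+\log v)^\rho G$, which is less than $1$ for large $v$.

Separating the term $i=1$ in $\Phi_\rho=\langle\sum_i\pi_i^\beta(\sum_{j\neq i}\pi_j^\beta)^\rho\rangle$ and using Jensen's inequality,
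$$\Phi_\rho\le\langle Y^\rho+Y+Y^{1+\rho}\rangle\le3(G')^{\theta/(1+\theta)}=O\Bigl((\log v)^{-1-\frac{\theta(1-\theta)}{1+\theta}}\Bigr).$$
Criterion (K) applies. ∎

## 5. Dense rules: proof of Theorem 2(b)

### A. Lower bound

**Growth of confusion between pairs.** Say that $W$ has *pair mass* $p$ if there are nonnegative measures $\nu_{ab}=\nu_{ba}$ for $a\ne b$, of masses $w_{ab}$, such that
$$\sum_b\nu_{ab}\le W_a\ \text{ for all }a,\qquad \frac1v\sum_{a\ne b}w_{ab}=p.$$
For Eq. 1, the choice $\nu_{ab}=\min(W_a,W_b)/(v-1)$ gives $p=2\Psi(\sqrt{\lambda/2})$, which exceeds $e^{-\lambda}$ for large $\lambda$.

We build such measures for $T_gW$. Whenever $x,x'$ are rules of distinct symbols $y,y'$ and differ only at position $i$, add to $\nu'_{yy'}$ the measure
$$\frac1m\bigotimes_{j<i}\Bigl(W_{x_j}-\sum_b\nu_{x_jb}\Bigr)\otimes\nu_{x_ix_i'}\otimes\bigotimes_{j>i}W_{x_j}.$$
This is symmetric in $x,x'$. For fixed $x$, telescoping bounds the sum of these measures by $W_x/m$. So $T_gW$ has pair mass
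$$p'=\frac1{mv}\sum_{i=1}^s\sum_{a\ne b}w_{ab}\sum_{z\in[v]^{s-1}}c_{iz}I_{iabz},\qquad c_{iz}=\prod_{j<i}\Bigl(1-\sum_{b'}w_{z_jb'}\Bigr).$$
Here $I_{iabz}$ indicates that inserting $a$ and $b$ into $z$ at position $i$ gives rules of two distinct symbols. The weights $c_{iz}$ lie in $[0,1]$ and have mean $(1-p)^{i-1}$ over $z$.

For fixed $(i,a,b)$, expose the indicators one at a time. At most $2v^{s-1}$ tuples are inspected, so each indicator equals $1$ with conditional probability at least $(f-3/v)^2$. They therefore dominate independent Bernoulli variables with this mean. Hoeffding's inequality and a union bound show that, except with probability $sv^2e^{-2\eta^2v^{s-1}}$,
$$p'\ge\frac{sp}f\bigl[(f-3/v)^2(1-p)^{s-1}-\eta\bigr].$$

Since $sf_0>1$, we can fix $\eta>0$ so that the right side is at least $(1+\eta)p$ for $p\le\eta$ and large $v$. Take $\lambda=e^{\eta^2v^{s-1}}$. By a union bound over $O(\lambda)$ levels, with high probability some $W^{(\ell)}$ has pair mass at least $\eta$. Stop at the first level where the construction achieves this, and scale the measures so that the mass equals $\eta$.

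**From pairs to many candidates.** This channel can be simulated from the *list channel*, which maps $a$ to $\{a,b\}$ with probability $w_{ab}$ and to $\{a\}$ otherwise. It suffices to treat the list channel. All strings in the product of the observed lists have the same likelihood. Under a uniform input, a list has size $Z_0=1+\mathrm{Bernoulli}(\eta)$ and contains any given symbol with probability at most $2/v$. Using independent copies, define
$$Z_{i+1}=1+\mathrm{Bin}\bigl(Z_i^{(1)}\cdots Z_i^{(s)}-1,\ f_0\bigr).$$

Add a fixed number $n$ of fresh levels, and consider the joint law of rules, symbols and lists. The errors $O(1/v)$ below are in total variation. They depend on $n$ but not on the $w_{ab}$.

First descend from the root. If the symbols on a level are distinct, the tuples below them form a uniform sample without replacement. Up to an error $O(1/v)$, the symbols on each level are therefore distinct, the bottom symbols are independent and uniform, and the bottom lists are pairwise disjoint. Condition on all symbols, chosen rules and lists. The rule sets remain independent and uniform, subject to the boundedly many rules used.

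Now ascend. Call a symbol a *candidate* at a node if it generates a string allowed by the lists below that node. If the candidate sets on one level are disjoint, the tuples of candidates under the nodes of the next level are distinct and bounded in number. Up to an error $O(1/v)$, those other than the true tuples are rules independently with probability $f$, and their parent symbols differ from each other and from the true symbols on that level.

Thus the candidate sets stay disjoint, each candidate generates exactly one allowed string, and the sizes follow the recursion for $Z_i$ as $v\to\infty$. The root posterior is uniform on its candidates, so
$$\limsup_{v\to\infty}\mathbb E\,\Gamma\le\mathbb E\,Z_n^{-1/2}.$$

The variable $Z_i-1$ stochastically dominates $Y_i$, where $Y_0=Z_0-1$ and $Y_{i+1}=\mathrm{Bin}(Y_i^{(1)}+\dots+Y_i^{(s)},f_0)$. We have $\mathbb EY_i=\eta(sf_0)^i\to\infty$. The ratio $t_i=\operatorname{Var}Y_i/(\mathbb EY_i)^2$ satisfies $t_{i+1}\le t_i/s+1/\mathbb EY_{i+1}$, so $t_i\to0$. By Chebyshev's inequality, $\mathbb EZ_n^{-1/2}\to0$.

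Apply Lemma 2 to $D$ with a constant $\delta$ such that $q_D<1$. Letting $v\to\infty$ and then $n\to\infty$ shows that the class is lost with high probability. Hence $\log\lambda_c\ge\eta^2v^{s-1}$.

### B. Upper bound

**An error-correcting block.** For large $v$ we construct $J=O(\log v)$ consecutive rule sets under which strings generated by different symbols differ in at least two leaves. Only $f_0<1$ is used.

Call a partition of $[v]$ *protected at height $\ell$* if any two generated strings of height $\ell$ that differ in one leaf have their roots in the same cell. We want to protect the partition into singletons.

For the first level, fix $\alpha\in(0,1/2)$ with $(1-\alpha)^s>f_0$, and a set $A\subset[v]$ of size $\lfloor\alpha v\rfloor$. Give $\lfloor|A|^s/v^{s-1}\rfloor$ symbols their rules from $A^s$, and the other symbols their rules from $(A^c)^s$. Both sets contain enough tuples. Tuples from the two sets differ in all $s\ge2$ positions, so this partition into two cells is protected. Its cells have size at most $(1-c)v$ for some $c>0$.

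Suppose next that a protected partition has cells of size at most $K$. Products of $s$ cells, called *boxes*, partition $[v]^s$. Two generated strings of the next height that differ in one leaf have their top rules in the same box. So if we group the boxes and take all the rules of each symbol from one group, the partition of the symbols by group is protected.

Set $M=m/(1-f)$. Group the boxes greedily, closing a group when it holds at least $M$ tuples, and merge any remainder into the last group. Each group has size $N\in[M,K^s+2M]$. It can serve $\lceil N/v^{s-1}\rceil$ symbols, because
$$m\lceil N/v^{s-1}\rceil\le fN+m\le N.$$
These capacities add up to at least $v$. The new cells have size at most
$$K^s/v^{s-1}+O(1)\le(1-c)K+O(1),$$
and the bound $K\le(1-c)v$ is preserved. After $O(\log v)$ levels, $K=O(1)$.

For the last level, close each group when it holds at least $m$ tuples. This gives at least $v^s/(m+K^s)-1\ge v$ groups. Giving each symbol its own group protects the singletons.

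**Rare blocks suffice.** Divide the levels into consecutive blocks of length $J$. Independently, each block equals the one just constructed with probability $\varrho\ge v^{-smvJ}$. Within a block, every symbol generates the same number $n\le m^{s^J}$ of equally likely strings.

Let
$$H_i=-\log\max_{a\ne b}\int\sqrt{W_a^{(iJ)}W_b^{(iJ)}},\qquad H_0=\lambda/4.$$
Subadditivity of the square root gives $H_i\ge d_iH_{i-1}-\log n$, where $d_i=2$ for a correcting block and $d_i=1$ otherwise. Let $N_i$ count the correcting blocks among the first $i$, and put $S=\sum_{i\ge1}2^{-N_i}$. Then
$$2^{-N_i}H_i\ge\lambda/4-S\log n,\qquad \mathbb ES=\sum_{i\ge1}(1-\varrho/2)^i\le2/\varrho.$$

If $\lambda>4S\log n$, then $H_i\to\infty$. All overlaps vanish along the depths $iJ$, so $P_{iJ}\to1$. By Theorem 1, $\lambda_c\le4S\log n$ almost surely. Therefore
$$\mathbb E\lambda_c\le\frac{8\log n}\varrho\le\exp\bigl(O(v^s\log^2v)\bigr).$$
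This proves that $\lambda_c$ is almost surely finite, and Markov's inequality gives the upper bound in Theorem 2(b). ∎
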